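# Trained Born machines cancel their own noise, one correlation order at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardware noise has been proposed as a regularizer for quantum circuit Born machines because it damps the correlations that a model could memorize. Training, however, sees the noise and can work against it. Here, we determine how much regularization survives when an expressive $n$-qubit model is fitted to $m$ samples with a wide-kernel maximum mean discrepancy. Let the noise retain a signal fraction $F$, and let the target be a high-entropy distribution that the noisy device can represent. Training then restores the sampling error of order-$k$ correlations completely when $F^2m\gg n^{k-1}$, and leaves it fully attenuated when $F^2m\ll n^{k-1}$. This gives exact staircase formulas for the generalization gap and the population risk. For uniformly random data under strong noise, we resolve every step with $k\ge3$. Its location is set by the Parisi ground-state energy of the $k$-spin glass.

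## 1 Introduction

A quantum circuit Born machine represents a distribution by the measurement outcomes of a parameterized circuit. It is commonly trained with the maximum mean discrepancy (MMD) [1, 2], using a squared bandwidth proportional to the number of qubits so that the loss depends mainly on few-body correlations [3]. An expressive model can drive this loss to zero by reproducing its training set. Existing work bounds the excess risk [4] and shows that a small training loss need not indicate generalization [5].

Noise offers a possible remedy, as it does in supervised quantum learning [6]. Ngo et al. [7] proved that white noise of rate $\gamma$ contracts a Rademacher bound on the generalization gap to $O((1-\gamma)/\sqrt m)$. They interpret this as an increase of the sample size to $m/(1-\gamma)^2$, and they select the noise level during training. Their bound describes the set of reachable distributions, but not which of them training selects. An optimizer could exaggerate the accidental features of the data, so that they emerge from the noise at full strength. This raises two questions: (i) which sampling errors does training restore? (ii) how much regularization is left afterwards?

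Several classical results are related. Kernel mean shrinkage [8] treats a linear contraction of the empirical embedding, which corresponds to adding noise after training. Kernel regression has a staircase learning curve with steps at $m\asymp n^k$ [9]. Random sets of about $n^{k-1}$ strings are far from $k$-wise uniform [10], and the same scale governs higher-order associative memories [11]. The mixture repair theorem of O'Donnell and Zhao [12] cheaply corrects the order-$k$ moments of a random sample, but only once $m\gg n^k$. None of these results identifies the trained noisy model.

This work identifies it, and makes three contributions.

- **A limit on noise regularization.** For every target that the noisy device represents with some slack, training cancels the noise on all orders $k$ with $n^k\ll F^2m$, where $F=1-\gamma$.
- **An exact staircase.** For high-entropy targets, cancellation occurs a factor $n$ earlier. We determine the trained distribution, its gap and its risk to leading order. The gap is smaller than the bound of [7] by a factor of order $\sqrt{F^2m}$, and a fixed share of it is unaffected by noise.
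- **The location of the steps.** For uniform data under strong noise, we compute the whole transition at each order $k\ge3$.

## 2 Results

### 2.1 Preliminaries

Limits are taken as $n\to\infty$ with $2\le m\le n^{O(1)}$. We write $a\ll b$ for $a/b\to0$.

**Loss and correlation orders.** Let $\mathcal X=\{\pm1\}^n$, with uniform distribution $u$, Hamming distance $d_H$ and parities $\chi_A(x)=\prod_{i\in A}x_i$. The kernel $\kappa$ is the average of $\exp(-2b_id_H/n)$ over a fixed finite list of constants $b_i>0$, the largest being $b$. Then $\kappa(x,x')=\sum_A\widehat\phi(A)\chi_A(x)\chi_A(x')$, where
$$\widehat\phi(A)=\operatorname{avg}_i\,\pi_i^{|A|}(1-\pi_i)^{n-|A|},\qquad \pi_i=\tfrac12(1-e^{-2b_i/n}).$$
For signed measures, set $\widehat\nu(A)=\sum_x\nu(x)\chi_A(x)$ and
$$\langle\nu,\nu'\rangle=\sum_A\widehat\phi(A)\,\widehat\nu(A)\,\widehat{\nu'}(A).$$
The MMD is $\|\nu-\nu'\|$. We write $\nu_{=k}$ for the part of $\nu$ on sets of size $k$, and similarly $\nu_{\le k}$ and $\nu_{>k}$. Order $k$ carries the weight
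$$w_k=\sum_{|A|=k}\widehat\phi(A)\longrightarrow\operatorname{avg}_i\,e^{-b_i}b_i^k/k!.$$
The weights sum to one, and $w_{>k}$ denotes their tail. We have $\widehat\phi(A)\le(b/n)^{|A|}$ and $w_k\le b^k/k!$. For random signed measures, $X\simeq Y$ means $m\,\mathbb E\|X-Y\|^2\to0$.

**Noise.** The channel $\mathcal N$ replaces the output by a uniform string with probability $\gamma<1$. It then flips each bit independently with probability $(1-\rho)/2$. Thus it multiplies order $k\ge1$ by
$$\lambda_k=F\rho^k,\qquad F=1-\gamma.$$
The rate $\gamma$ may depend on $n$, and $\rho\in(0,1]$ is fixed. The white-noise model of [7] is the case $\rho=1$.

**Training and the generalization gap.** Let $p_m$ be the empirical distribution of $m$ independent samples from a target $p$, and let $\zeta=p_m-p$ be the sampling error. Let $q^\star$ be the MMD projection of $p_m$ onto the convex set $\mathcal Q=\{\mathcal Nq: q\text{ a distribution}\}$. Its population risk and generalization gap are
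$$\mathcal R=\mathbb E\|q^\star-p\|^2,\qquad \Delta=2\,\mathbb E\langle q^\star-p,\zeta\rangle. \tag{1}$$
By [7, Lemma 1], $\Delta$ is the expected difference between the population loss and its U-statistic estimate on the training set. Without noise, $q^\star=p_m$, and these quantities are $\mathcal R_0=\mathbb E\|\zeta\|^2\le1/m$ and $\Delta_0=2\mathcal R_0$.

**Assumption 1** (Expressive, converged training). Training returns $\tilde q\in\mathcal Q$ with $\mathbb E\big[\|\tilde q-p_m\|^2-\|q^\star-p_m\|^2\big]=o(1/m)$.

The excess loss is at least $\|\tilde q-q^\star\|^2$, so $\tilde q\simeq q^\star$. Equation (1) therefore describes the trained model up to $o(1/m)$, and we state our results for $q^\star$.

Polynomial-size circuits are expressive enough. Replacing the optimal noiseless distribution by $s$ samples from it costs at most $1/s$ in expected loss. A state with $s$ nonzero amplitudes needs $O(ns)$ gates [13], and any $s\gg m$ suffices.

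### 2.2 Training cancels the noise on low-order correlations

Noise can lower the risk only if $p$ is within $m^{-1/2}$ of $\mathcal Q$. We consider the favourable case in which the noisy device represents the target with some slack.

**Assumption 2** (Compatible target). We have $p=\mathcal Np^\circ$ for a distribution $p^\circ\ge cu$, with $c\in(0,1)$ fixed.

For white noise at a fixed rate, this means $p\ge\gamma_0u$ for a fixed $\gamma_0>\gamma$.

**Theorem 1** (Cancellation for every compatible target). *Suppose Assumption 2 holds, $D\ge1$ is fixed, and $F^2m\gg n^D$. Then $(q^\star-p)_{\le D}\simeq\zeta_{\le D}$, and*
$$0\le\tfrac12(\Delta_0-\Delta)\le\mathcal R_0-\mathcal R\le\frac{w_{>D}+o(1)}m.$$

On the first $D$ orders, the noisy model memorizes exactly as a noiseless one does. The possible benefit of noise is confined to the tail of the kernel, which decays faster than exponentially in $D$.

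### 2.3 The generalization gap is a staircase

Let $W(\nu,\nu')$ be the smallest expected Hamming distance under a coupling of two distributions.

**Assumption 3** (High-entropy target). $F\,W(p^\circ,u)=o(n)$.

Marton's inequality $W(\nu,u)^2\le\frac n2\mathrm{KL}(\nu\|u)$ [14] gives this whenever $p^\circ$ has entropy $n-o(n)$ bits. In particular, it holds under the anticoncentration condition $2^n\sum_xp^\circ(x)^2\le e^{o(n)}$. It is automatic when $F\to0$.

**Theorem 2** (Exact staircase). *Suppose Assumptions 2 and 3 hold, and $n^{\ell-1}\ll F^2m\ll n^\ell$ for a fixed integer $\ell\ge1$. Then*
$$q^\star-p\ \simeq\ \zeta_{\le\ell}+\sum_{k>\ell}\lambda_k\,\zeta_{=k}. \tag{2}$$
*Consequently,*
$$\Delta=\frac2m\Big(\sum_{k=1}^\ell w_k+\sum_{k>\ell}\lambda_kw_k+o(1)\Big),\qquad
\mathcal R=\frac1m\Big(\sum_{k=1}^\ell w_k+\sum_{k>\ell}\lambda_k^2w_k+o(1)\Big). \tag{3}$$

The proof exhibits a nearly optimal model. Most of its noiseless mass lies on perturbed copies of the training strings. A vanishing fraction lies on strings that are exceptionally well aligned with the low-order sampling error. Choosing among $2^n$ strings gains a factor $\sqrt n$ in alignment, which explains why order $k$ is restored at $n^{k-1}$ rather than $n^k$.

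Under white noise, the effective sample size $m/F^2$ is thus correct for the risk above order $\ell$. At and below order $\ell$, noise gives no gain. The boundary between the two is set by $F^2m$.

The table evaluates the $n\to\infty$ limits for the bandwidths used in [7], for which $b_i=5,\ 5/4,\ 5/16$. The last column is the supremum of the limiting ratio $\mathcal R_0/\mathcal R$ on each plateau.

| Range of $F^2m$ | $w_\ell$ | Share of $\Delta_0$ unaffected by noise | Largest risk reduction factor |
|---|---|---|---|
| $1$ to $n$ | 0.207 | 31% | 3.18 |
| $n$ to $n^2$ | 0.115 | 49% | 2.05 |
| $n^2$ to $n^3$ | 0.079 | 61% | 1.64 |
| $n^3$ to $n^4$ | 0.068 | 71% | 1.40 |

The theorem also separates retraining at a new noise level from changing the level of a trained circuit.

**Corollary 1** (Frozen parameters hide the benefit). *Let $\rho=1$ and $n^{\ell-1}\ll m\ll n^\ell$. Suppose that $p\ge\gamma_0u$ for a fixed $\gamma_0\in(0,1)$, that $W(p,u)=o(n)$, and that $m\|p-u\|^2\to\infty$. The limit of $m\mathcal R$ is then strictly decreasing in the fixed rate $\gamma\in[0,\gamma_0)$. However, if a circuit trained at such a rate is run at any other fixed rate, $m$ times its population loss diverges in probability.*

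An example is the equal mixture of $u$ and a product distribution whose bits have mean $\epsilon$, where $m^{-1/2}\ll\epsilon\ll1$. For these targets, comparing population losses at converged, frozen parameters favours the current noise level, even when retraining with more noise would be better.

### 2.4 The steps are located by spin-glass ground states

To resolve the transition between plateaus, we use uniformly random data, for which every learned correlation is memorized sampling error. With independent standard Gaussians $G_A$, define
$$H(x)=\sqrt{n\Big/\tbinom nk}\sum_{|A|=k}G_A\chi_A(x),\qquad \mathsf E_k=\lim_{n\to\infty}\frac1n\,\mathbb E\max_xH(x). \tag{4}$$
This is the ground-state energy of the pure Ising $k$-spin model. The limit exists, is positive, and is given by the Parisi formula [15, 16].

**Theorem 3** (Shape of a step). *Let $p=u$ and $F\to0$, and fix $k\ge3$. If $\lambda_k^2mn/\binom nk\to\alpha\in(0,\infty)$, then*
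$$q^\star-u\simeq\zeta_{<k}+\theta\,\zeta_{=k},\qquad \theta=\min\{1,\ \mathsf E_k\sqrt\alpha\}.$$
*Consequently,*
$$\frac{m\Delta}2=\sum_{j=1}^{k-1}w_j+\theta w_k+o(1),\qquad m\mathcal R=\sum_{j=1}^{k-1}w_j+\theta^2w_k+o(1).$$

The normalized risk rises linearly in $\alpha$ until $\alpha=\mathsf E_k^{-2}$, and is constant afterwards. No distribution aligns better with a random tensor than its ground state. The theorem shows that a trained model attains this alignment while creating only negligible errors in all other directions.

## 3 Discussion

Noise regularizes an expressive Born machine only on the correlation orders that training cannot restore. Each additional factor $n$ in $F^2m$ removes one more order from its reach. White noise and independent readout errors have the same threshold exponents, and differ on the plateaus only through the factors $\lambda_k$.

These results are consistent with the bounds of [7], which also cover restricted circuits and arbitrary optimizers. They bear on the controller proposed there, which compares noise levels at fixed parameters. By Corollary 1, the loss term of that comparison can be minimized at a level that is suboptimal after retraining.

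The analysis has three limitations. First, we assume convergence and do not show that gradient descent achieves it. Second, we take the output noise channel as exact rather than deriving it from gate errors. Third, the formulas are asymptotic and concern compatible targets, so they do not predict small simulations. The exact gap without Assumption 3 remains open, as does the shape of the steps for $k\le2$ or fixed $F$.

## 4 Methods

This section states the lemmas and explains how they fit together. The Supplementary Information contains complete proofs.

### 4.1 Optimality conditions

Write
$$y=q^\star-p,\qquad r=p_m-q^\star=\zeta-y,\qquad M=\langle r,q^\star\rangle,\qquad f(x)=\langle r,\mathcal N\delta_x\rangle.$$
Let $f_{\le D}$ be the part of $f$ of degree at most $D$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to $u$.

**Lemma 1** (The residual witness). *Under Assumption 2, we have $f\le M$, $\langle r,y\rangle\ge0$, $\|r\|^2+\|y\|^2\le\|\zeta\|^2$ and $0\le M\le\|\zeta\|^2/c$. For fixed $D$,*
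$$\|f_{\le D}\|_2\le C_D\big(\|\zeta\|^2+Fn^{-(D+1)/2}\|\zeta\|\big).$$

*Proof sketch.* The function $M-f$ is nonnegative and has a small mean. Hypercontractivity controls its low-degree part, as in the dual argument of [12].

To identify $y$ with a candidate $v$, we bound both terms in the identity
$$\|y-v\|^2=\langle r,v-y\rangle+\langle\zeta-v,y-v\rangle. \tag{5}$$
The first is handled by constructing a model, and the second by bounding what any model can achieve.

### 4.2 Compensation with vanishing mass

Let $\xi$ be the sampling error of independent uniform strings $z_1,\dots,z_m$. A *Gaussian array of order $k$* is a signed measure $g$ with $\widehat g(A)=G_A/\sqrt m$ for $|A|=k$ and all other coefficients zero, where the $G_A$ are independent standard Gaussians.

Call a random signed measure $v$ *free* if $v\simeq\delta\,\mathcal N(\mu-u)$ for a random distribution $\mu$ and deterministic $0\le\delta\to0$. Finite combinations of free measures with bounded nonnegative coefficients are free. Lemma 1 gives
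$$\mathbb E\langle r,v\rangle\le\delta\,\mathbb EM+o(1/m)=o(1/m)\qquad\text{for free }v. \tag{6}$$

**Lemma 2** (Gaussian replacement). *If $k\ge1$ is fixed and $m\gg n^{k-1}$, the sample can be coupled to a Gaussian array $g$ of order $k$ with $\xi_{=k}\simeq g$.*

**Lemma 3** (Compensation). *If $k\ge1$ is fixed and $F^2m\gg n^{k-1}$, a Gaussian array of order $k$ is free.*

*Proof sketch.* For Lemma 2, reveal the data one coordinate at a time and apply a conditional central limit bound. For Lemma 3, draw half the bits uniformly and bias the others towards their local fields. This splitting is familiar from algorithms for constraint satisfaction [17]. A sinusoidal bias makes all unwanted moments computable.

The converse uses $K_k(x,z)=\binom nk^{-1}\sum_{|A|=k}\chi_A(x)\chi_A(z)$.

**Lemma 4** (Largest alignment). *For fixed $k\ge2$,*
$$\mathbb E\max_x\sum_{i=1}^mK_k(x,z_i)\le1+o(1)+C_k\sqrt{m/n^{k-1}}.$$

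The leading constant $1$ is the contribution of a training string to its own alignment. It is what makes equation (3) exact.

### 4.3 Compensation at the ground-state energy

Fix $k\ge3$, $\beta>0$ and $t\in(0,1)$. Let $\omega=\omega_G\propto e^{\beta H}$ be the Gibbs distribution of (4). A *monomial of length $s$* is a function $\psi(G)=\prod_{a=1}^s\omega(\chi_{A_a})$. Its *charge* is the symmetric difference $A_1\triangle\cdots\triangle A_s$. Let $\psi_{\mathbf a}$ be its coefficients in the orthonormal Hermite basis, and set
$$V_D(\psi)=\sum_{|\mathbf a|\ge D}t^{|\mathbf a|}\psi_{\mathbf a}^2.$$

**Lemma 5** (Smoothed Gibbs correlations). *There is $\vartheta=\vartheta(k,\beta,t)>0$ such that every monomial of length $s$ with charge of size $j$ satisfies*
$$V_0(\psi)\le C_s\Big(\tbinom nj^{-1}+e^{-n^{1/4}}\Big)^{\vartheta/2}, \tag{7}$$
$$V_D(\psi)\le C_{s,j,D}\,n^{-j/2-D(k-2)/2}. \tag{8}$$
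*The constants may also depend on $k,\beta,t$.*

*Proof sketch.* Bound (7) adapts Chatterjee's proof of disorder chaos [18], together with Latała's interpolation [19]. Sign symmetry restricts the Hermite coefficients, as in [20], and yields a recursion that improves (7) to (8). A Gibbs distribution averaged over perturbations of $G$ therefore has moments that are almost linear in $G$.

## References

1. A. Gretton et al. A kernel two-sample test. *J. Mach. Learn. Res.* 13 (2012).
2. J.-G. Liu, L. Wang. Differentiable learning of quantum circuit Born machines. *Phys. Rev. A* 98, 062324 (2018).
3. M. S. Rudolph et al. Trainability barriers and opportunities in quantum generative modeling. *npj Quantum Inf.* 10 (2024).
4. Y. Du, Z. Tu, B. Wu, X. Yuan, D. Tao. Power of quantum generative learning. arXiv:2205.04730.
5. S. Raj, N. Mathur, A. Perdomo-Ortiz. "Train classical, deploy quantum" requires rethinking generalization. arXiv:2608.31117.
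6. Z. Zhang, Z. Jia, X. Li, Y. Dong. A theory of finite-noise optima and generalization in quantum machine learning. arXiv:2608.24229.
7. H. M. Ngo, Q. Nguyen, J. T. Seo, W. Xing, M. T. Thai. Noise-regularized training of quantum circuit Born machines under a finite shot budget. arXiv:2611.06630.
8. K. Muandet et al. Kernel mean shrinkage estimators. *J. Mach. Learn. Res.* 17 (2016).
9. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49 (2021).
10. N. Alon et al. Testing $k$-wise and almost $k$-wise independence. *STOC* (2007).
11. C. M. Newman. Memory capacity in neural network models: rigorous lower bounds. *Neural Networks* 1 (1988).
12. R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569.
13. N. Gleinig, T. Hoefler. An efficient algorithm for sparse quantum state preparation. *DAC* (2021).
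14. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* 32 (1986).
15. D. Panchenko. The Parisi formula for mixed $p$-spin models. *Ann. Probab.* 42 (2014).
16. A. Auffinger, W.-K. Chen. Parisi formula for the ground state energy in the mixed $p$-spin model. *Ann. Probab.* 45 (2017).
17. B. Barak et al. Beating the random assignment on constraint satisfaction problems of bounded degree. arXiv:1505.03424.
18. S. Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.
19. M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer (2011).
20. W.-K. Chen, H. Kim, A. Sen. Disorder chaos in short-range, diluted, and Lévy spin glasses. arXiv:2404.09409.
21. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press (2014).
22. M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25 (2015).
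23. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press (2018).

## Supplementary Information

Note 1 lists the tools. Note 2 treats general compatible targets, Note 3 proves the staircase, and Note 4 resolves its steps. Throughout, $n$ is sufficiently large and constants do not depend on $n$, $m$ or $F$.

### Supplementary Note 1. Standard tools

**(i) Hypercontractivity** [21, Theorem 9.22]. A polynomial $h$ of degree at most $D$ on $\mathcal X$ satisfies $\|h\|_2\le e^D\|h\|_1$.

**(ii) Stein kernels** [22, Proposition 3.1]. Suppose a centered random vector $X$ and a random matrix $\mathsf T$ satisfy $\mathbb E[Xh(X)]=\mathbb E[\mathsf T\nabla h(X)]$ for all smooth test functions $h$. Then $X$ can be coupled to a standard Gaussian vector $G$ with
$$\mathbb E|X-G|^2\le\mathbb E\|\mathsf T-I\|_{\mathrm{HS}}^2.$$
The cited statement is applied to $\mathbb E[\mathsf T\mid X]$, followed by Jensen's inequality.

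**(iii) Sign matrices** [23, Theorem 4.6.1]. An $a\times d$ matrix $Z$ of independent uniform signs satisfies $\mathbb E\|Z^\top Z-aI\|_{\mathrm{op}}\le C(\sqrt{ad}+d)$.

**(iv) Overlaps.** With $R=x\cdot z/n$, we have $|K_k|\le1$ and
$$|K_k-R^k|\le k^2/n,\qquad |K_k|\le C_k(|R|+n^{-1/2})^k. \tag{S1}$$
The first bound compares sampling coordinates with and without replacement. The second follows by induction from $RK_j=(1-j/n)K_{j+1}+(j/n)K_{j-1}$. For uniform $z$, we also have $\mathbb Ee^{nR^2/4}\le\sqrt2$ and $\Pr(|R|>\epsilon)\le2e^{-n\epsilon^2/2}$.

The covariance of (4) is $nK_k=nR^k+O(1)$. By Gaussian interpolation, its limiting free energies and ground-state energy agree with those of the usual $k$-spin model.

Finally, if $X\simeq X'$ and $\mathbb E\|Y\|^2=O(1/m)$, then $\mathbb E\langle X-X',Y\rangle=o(1/m)$. We use this without comment.

### Supplementary Note 2. Proofs for compatible targets

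**Proof of Lemma 1.** Projection onto a convex set gives
$$\langle r,q'-q^\star\rangle\le0\qquad(q'\in\mathcal Q). \tag{S2}$$
Taking $q'=\mathcal N\delta_x$ gives $f\le M$. Since $r$ has total mass zero, $\mathbb E_uf=\langle r,u\rangle=0$, so $M\ge0$. Taking $q'=p$ gives $\langle r,y\rangle\ge0$, and hence $\|r\|^2+\|y\|^2\le\|\zeta\|^2$. Moreover,
$$\|\zeta\|^2\ge\langle r,y\rangle=\mathbb E_{p^\circ}[M-f]\ge c\,\mathbb E_u[M-f]=cM.$$
Because $f$ has mean zero and is at most $M$, we have $\|f\|_1\le2M$. The expansion
$$f=\sum_{A\ne\varnothing}\lambda_{|A|}\widehat\phi(A)\widehat r(A)\chi_A \tag{S3}$$
gives $\|f_{>D}\|_2\le F(b/n)^{(D+1)/2}\|r\|$. Tool (i) now yields $\|f_{\le D}\|_2\le e^D(2M+\|f_{>D}\|_2)$, as required. ∎

**Proof of Theorem 1.** For $|A|\le D$, we have $\widehat\phi(A)\ge n^{-D}/C$. Equation (S3) and Lemma 1 therefore give
$$\|r_{\le D}\|\le\frac{Cn^{D/2}}F\|f_{\le D}\|_2\le C\Big(\frac{n^{D/2}}F\|\zeta\|^2+\frac{\|\zeta\|}{\sqrt n}\Big).$$
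As $\zeta$ is an average of independent, bounded, centered vectors, $\mathbb E\|\zeta\|^4\le C/m^2$. Thus
$$m\,\mathbb E\|r_{\le D}\|^2\le C\Big(\frac{n^D}{F^2m}+\frac1n\Big)\to0.$$

Next, $\frac12(\Delta_0-\Delta)=\mathbb E\langle r,\zeta\rangle$ and $\mathcal R_0-\mathcal R=\mathbb E[2\langle r,\zeta\rangle-\|r\|^2]$. The first two inequalities of the theorem follow from $\|r\|^2\le\langle r,\zeta\rangle$. The last follows from
$$2\langle r,\zeta\rangle-\|r\|^2\le2\langle r_{\le D},\zeta\rangle+\|\zeta_{>D}\|^2$$
and $\mathbb E\|\zeta_{>D}\|^2\le w_{>D}/m$. ∎

### Supplementary Note 3. Proofs for the staircase

**Proof of Lemma 2.** Group the $k$-sets by their largest element $j$. The coefficients $\sqrt m\,\widehat\xi(A)$ in group $j$ form the vector
$$X_j=\frac1{\sqrt m}\sum_iz_{ij}\varphi_i,\qquad \varphi_i=(\chi_B(z_i))_{B\subseteq[j-1],\,|B|=k-1}.$$
Its dimension is $d_j=\binom{j-1}{k-1}$. The $\varphi_i$ are independent, with $\mathbb E\varphi_i\varphi_i^\top=I$ and $|\varphi_i|^2=d_j$.

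Fix $\eta\in(0,1)$. Replace $z_{ij}$ by $z'_{ij}=\sqrt{1-\eta^2}\,z_{ij}+\eta Z_{ij}$, with fresh standard Gaussians $Z_{ij}$. This changes $X_j$ by at most $2\eta^2d_j$ in mean square. If $\varrho$ is the density of $z'_{ij}$, its Stein kernel is $\tau(x)=\varrho(x)^{-1}\int_x^\infty s\varrho(s)\,ds$. This function has mean one. It is bounded because it is continuous and tends to $\eta^2$ at infinity.

Condition on the first $j-1$ data coordinates and on all auxiliary variables used for earlier groups. The modified vector then has the Stein kernel
$$\mathsf T=\frac1m\sum_i\tau(z'_{ij})\varphi_i\varphi_i^\top.$$
Unconditionally, this is an average of independent matrices with mean $I$, so $\mathbb E\|\mathsf T-I\|_{\mathrm{HS}}^2\le C_\eta d_j^2/m$.

Apply tool (ii) conditionally, for successive $j$. Each resulting vector $G^{(j)}$ is standard Gaussian given the past, so these vectors are independent. They satisfy $\mathbb E|X_j-G^{(j)}|^2\le4\eta^2d_j+2C_\eta d_j^2/m$. Summing over $j$ and multiplying by $w_k/\binom nk$ gives
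$$m\,\mathbb E\|\xi_{=k}-g\|^2\le4\eta^2+2C_\eta n^{k-1}/m.$$
Let $\eta\to0$ sufficiently slowly. ∎

**Proof of Lemma 3.** Take $\eta\in(0,1]$ and $S\subset[n]$ of size $\lfloor n/2\rfloor$, and put $d=\binom{|S|}{k-1}$. For $j\notin S$, define
$$h_j(x)=\frac\eta{\sqrt d}\sum_{B\subseteq S,\ |B|=k-1}G_{B\cup\{j\}}\chi_B(x).$$
Let $\mu^S$ draw $x_S$ uniformly, and then draw the other bits independently with means $\sin h_j(x_S)$.

The $h_j$ are independent Gaussian fields with covariance $\eta^2K$, where $K(x,x')=d^{-1}\sum_B\chi_B(x)\chi_B(x')$. We have $|K|\le1$ and $\mathbb E_{x,x'}K^2=1/d$ for independent uniform $x,x'$. The Gaussian characteristic function gives two covariance formulas:

- The field $\sin h_j$ has covariance $e^{-\eta^2}\sinh(\eta^2K)$, of absolute value at most $\eta^2|K|$.
- The field $\sin h_j-e^{-\eta^2/2}h_j$ has covariance $e^{-\eta^2}[\sinh(\eta^2K)-\eta^2K]$, of absolute value at most $\eta^4K^2$.

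Now $\widehat{\mu^S}(A)=\mathbb E_x\big[\chi_{A\cap S}(x)\prod_{j\in A\setminus S}\sin h_j(x)\big]$, which vanishes for nonempty $A\subseteq S$. Write squares as averages over two points $x,x'$. Use the first formula when $|A\setminus S|\ge2$, and the second when $|A\setminus S|=1$. For every nonempty $A$, this gives
$$\mathbb E\Big(\widehat{\mu^S}(A)-\frac{\eta e^{-\eta^2/2}}{\sqrt d}\,G_A\,\mathbf 1\{|A|=k,\ |A\setminus S|=1\}\Big)^2\le\frac{\eta^4}d.$$

Let $\mu$ be the average of $\mu^S$ over $S$. A fixed $k$-set has $|A\setminus S|=1$ with probability $\varpi\to k2^{-k}$. With $a=\varpi\eta e^{-\eta^2/2}/\sqrt d$, Jensen's inequality gives
$$\mathbb E\|\mu-u-a\sqrt m\,g\|^2\le\eta^4/d.$$
Set $\delta=(\lambda_ka\sqrt m)^{-1}$. Then
$$m\,\mathbb E\|\delta\mathcal N(\mu-u)-g\|^2\le\frac{m\delta^2F^2\eta^4}d\le C\eta^2,\qquad \delta^2\le\frac{Cn^{k-1}}{F^2m\eta^2}.$$
Both bounds vanish for $\eta^4=n^{k-1}/(F^2m)$. ∎

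**Proof of Lemma 4.** For $k=2$, let $Z$ have rows $z_i$. The sum is at most $(\|Z\|_{\mathrm{op}}^2-m)/(n-1)$. Apply tool (iii) to $Z$ if $m\ge n$, and to $Z^\top$ otherwise.

Now let $k\ge3$, $\epsilon=n^{-1/8}$ and $R_i=x\cdot z_i/n$.

*Small overlaps.* Put $Y_i=K_k(x,z_i)\mathbf 1\{|R_i|\le\epsilon\}$. Since $K_k$ has mean zero, $m|\mathbb EY_i|\le2me^{-n^{3/4}/2}=o(1)$. By (S1),
$$|Y_i|\le C\epsilon(1+nR_i^2)/n,\qquad Y_i^2\le Cn^{-k}(1+nR_i^2)^k.$$
For $0<s\le c_kn/\epsilon$ with $c_k$ small, we have $s|Y_i|\le(1+nR_i^2)/8$. The inequality $e^a\le1+a+a^2e^{|a|}$ and tool (iv) then give $\mathbb Ee^{sY_i}\le\exp(s\mathbb EY_i+Cs^2n^{-k})$. Summing exponential moments over the $2^n$ strings yields
$$\mathbb E\max_x\sum_iY_i\le\frac{n\log2}s+Cmsn^{-k}+o(1).$$
With $s=\min\{c_kn/\epsilon,\sqrt{n^{k+1}/m}\}$, this is $o(1)+C\sqrt{m/n^{k-1}}$.

*Large overlaps.* Except with probability $m^2e^{-n^{1/3}/2}$, all pairs of samples have absolute overlap at most $n^{-1/3}$. The exceptional event contributes $o(1)$ because $m$ is polynomial. On the remaining event, let $J=\{i:|R_i|>\epsilon\}$ and $\Sigma=\sum_{i\in J}R_i^2$. Bounding the norm of the Gram matrix of $(z_i/\sqrt n)_{i\in J}$ gives $\Sigma\le1+|J|n^{-1/3}$. Also $|J|\le n^{1/4}\Sigma$, so $\Sigma\le(1-n^{-1/12})^{-1}$. By (S1), uniformly in $x$,
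$$\sum_{i\in J}K_k(x,z_i)\le\Sigma+|J|k^2/n\le1+o(1).\qquad∎$$

**Proof of Theorem 2.** *Coupling to uniform data.* By Kantorovich duality, $W$ is a norm of the difference of its arguments. Applying the same bit flips to two coupled strings preserves their distance. Hence $W(p,u)\le FW(p^\circ,u)=o(n)$.

Couple each training string $x_i$ optimally to a uniform string $z_i$, independently over $i$. Since $\|\delta_x-\delta_z\|^2\le4b\,d_H(x,z)/n$,
$$m\,\mathbb E\|\zeta-\xi\|^2\le4b\,W(p,u)/n\to0. \tag{S4}$$
It suffices to prove $y\simeq v$ for $v=\xi_{\le\ell}+\sum_{k>\ell}\lambda_k\xi_{=k}$.

*First term of (5).* By Lemmas 2 and 3, there are $\delta\to0$ and a random distribution $\mu$ with
$$\delta\mathcal N(\mu-u)\simeq\sum_{k=1}^\ell(1-\lambda_k)\xi_{=k}.$$
By Assumption 2, $p'=(p^\circ-\delta u)/(1-\delta)$ is a distribution. It satisfies $FW(p',u)=FW(p^\circ,u)/(1-\delta)=o(n)$.

Couple strings $x_i'\sim p'$ optimally to the $z_i$, independently over $i$, and let $p'_m$ be their empirical distribution. On measures of total mass zero, $\mathcal N$ has norm at most $F$. The argument for (S4) therefore gives $\mathcal N(p'_m-p')\simeq\mathcal N\xi$. The distribution $q=(1-\delta)p'_m+\delta\mu$ satisfies
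$$\mathcal Nq-p=(1-\delta)\mathcal N(p'_m-p')+\delta\mathcal N(\mu-u)\simeq v.$$
Equation (S2) now gives $\mathbb E\langle r,v-y\rangle\le o(1/m)$.

*Second term of (5).* We have $\zeta-v\simeq\sum_{k>\ell}(1-\lambda_k)\xi_{=k}$. For fixed $k\ge2$, note that $\mathbb E\langle\xi_{=k},p\rangle=0$ and
$$\langle\xi_{=k},q^\star\rangle\le\frac{\lambda_kw_k}m\max_x\sum_iK_k(x,z_i).$$
Lemma 4 gives
$$m\,\mathbb E\langle\xi_{=k},y\rangle\le\lambda_kw_k+o(1)+C_k\sqrt{F^2m/n^{k-1}}. \tag{S5}$$
For $k>\ell$ the last term vanishes, while $m\,\mathbb E\langle\xi_{=k},v\rangle=\lambda_kw_k$. Each fixed order thus contributes at most $o(1/m)$. By Cauchy–Schwarz, all orders above $D$ together contribute at most $C\sqrt{w_{>D}}/m$. Letting $n\to\infty$ and then $D\to\infty$ gives $\mathbb E\langle\zeta-v,y-v\rangle\le o(1/m)$.

Identity (5) proves (2). Substituting $y\simeq v$ and $\zeta\simeq\xi$ into (1), with $\mathbb E\|\xi_{=k}\|^2=w_k/m$ for $k\ge1$, proves (3). ∎

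**Proof of Corollary 1.** The distribution $p^\circ=(p-\gamma u)/F$ satisfies Assumptions 2 and 3. Thus $m\mathcal R=\sum_{k=1}^\ell w_k+(1-\gamma)^2w_{>\ell}+o(1)$, which proves the first claim. At rate $\gamma'$, the same circuit has error
$$\frac{\gamma-\gamma'}{1-\gamma}(p-u)+\frac{1-\gamma'}{1-\gamma}\,y.$$
For $\gamma'\ne\gamma$, the first term has norm $\gg m^{-1/2}$. The second has mean square $O(1/m)$. ∎

### Supplementary Note 4. Proofs for the steps

Write $N=\binom nk$, and call the $k$-sets $e$ edges.

**Proof of Lemma 5.** *Sign symmetry.* For $x\in\mathcal X$, the map $G_e\mapsto\chi_e(x)G_e$ preserves the law of $G$. It multiplies a monomial of charge $A$ by $\chi_A(x)$. Hence $\psi_{\mathbf a}\ne0$ only if the edges of $\mathbf a$, counted with multiplicity, have symmetric difference $A$. In particular, a monomial with nonempty charge has mean zero.

*Weakly correlated disorders.* Let $G^1,G^2$ have entrywise correlation $t'$. Let $\nu_{t'}$ average over them and over conditionally independent samples $\sigma^a\sim\omega_{G^1}$ and $\tau^a\sim\omega_{G^2}$. For a function $h$ of $s$ samples from each system, Gaussian interpolation gives
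$$\frac d{dt'}\nu_{t'}(h)=\beta^2n\sum_{a,a'=1}^{s+1}c_ac_{a'}\,\nu_{t'}\big(h\,K_k(\sigma^a,\tau^{a'})\big), \tag{S6}$$
where $c_1=\dots=c_s=1$ and $c_{s+1}=-s$.

By (S1), $n|K_k|\le C_0(1+nR^2)$. Put $L=4\beta^2C_0$ and $t_0=\min\{t,1/(8L)\}$. With $R=\sigma^1\cdot\tau^1/n$, consider
$$\Phi(t')=\nu_{t'}\big(e^{(1/4-Lt')nR^2}\big),\qquad 0\le t'\le t_0.$$
Every overlap $R'$ between the two systems has the same law as $R$. Expanding the exponential and applying Hölder's inequality gives $\nu_{t'}(R'^2e^{aR^2})\le\nu_{t'}(R^2e^{aR^2})$ for $a\ge0$. Equation (S6) with $s=1$ therefore yields $\Phi'\le L\Phi$.

At $t'=0$, the strings $\sigma^1,\tau^1$ are independent and uniform, so $\Phi(0)\le\sqrt2$. Hence $\Phi\le2$, and
$$\nu_{t'}(|R|>n^{-1/3})\le2e^{-n^{1/3}/8}\qquad(t'\le t_0).$$
Since $k\ge3$, (S1) gives $n|K_k|\le C$ when $|R|\le n^{-1/3}$. For $0\le h\le1$, equation (S6) and Gronwall's inequality now give
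$$\nu_{t_0}(h)\le C_s\big(\nu_0(h)+e^{-n^{1/4}}\big). \tag{S7}$$

*Proof of (7).* Let $h_0$ be the average of $\prod_a\chi_{\pi A_a}(\sigma^a)\chi_{\pi A_a}(\tau^a)$ over all permutations $\pi$ of $[n]$. Permutation symmetry and the Hermite expansion give $\nu_{t_0}(h_0)=\sum_{\mathbf a}t_0^{|\mathbf a|}\psi_{\mathbf a}^2$.

In $\nu_0(h_0^2)$, the term indexed by $\pi,\pi'$ is the squared mean of a monomial of charge $\pi A\triangle\pi'A$. It vanishes unless $\pi A=\pi'A$, so $\nu_0(h_0^2)\le\binom nj^{-1}$.

Choose $\vartheta\in(0,1]$ with $t=t_0^\vartheta$. Since $\sum\psi_{\mathbf a}^2\le1$, Hölder's inequality gives
$$V_0(\psi)\le\nu_{t_0}(h_0)^\vartheta\le\nu_{t_0}(h_0^2)^{\vartheta/2}.$$
Applying (S7) to $h_0^2$ proves (7). Note that $\vartheta$ does not depend on $s$.

*A recursion.* We have
$$\partial_e\,\omega(\chi_B)=\beta\sqrt{n/N}\,\big[\omega(\chi_{B\triangle e})-\omega(\chi_B)\omega(\chi_e)\big].$$
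Thus $\partial_e\psi$ is $\beta\sqrt{n/N}$ times a signed sum of $2s$ monomials of charge $A\triangle e$. Padding with $\omega(\chi_\varnothing)=1$, we may take them to have length $s+1$.

If $i\in A$, every multi-index contributing to $\psi$ contains an edge through $i$. Differentiating the Hermite expansion gives
$$V_D(\psi)\le\sum_{e\ni i}V_{(D-1)_+}(\partial_e\psi).$$
If $A=\varnothing$ and $D\ge1$, the same holds with the sum over all edges.

Let $U(s,j,D)$ be the largest value of $V_D$ among monomials of length $s$ and charge size $j$. There are $O(n^{k-a})$ edges with $|e\cap A|=a$, and $n/N=O(n^{1-k})$. Hence
$$U(s,j,D)\le C_{s,j}\sum_an^{1-a}\,U\big(s+1,\ j+k-2a,\ (D-1)_+\big). \tag{S8}$$
Here $1\le a\le\min(j,k)$ if $j\ge1$, and $a=0$ if $j=0$ and $D\ge1$.

*Proof of (8).* First let $D=0$. The case $j=0$ follows from $|\psi|\le1$. Otherwise, iterate (S8) $I=\lceil j/\vartheta\rceil$ times, stopping a branch when its charge is empty. There are boundedly many branches. One that reaches charge size $j'$ in $i$ steps carries, up to a constant, the factor
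$$n^{-\sum(a-1)}=n^{-(j-j'+i(k-2))/2}\le1.$$
If $j'=0$, or if $i=I$ and $j'\le I$, this factor is at most $n^{-j/2}$. In the remaining case $j'>I$, and (7) bounds the terminal value by $Cn^{-\vartheta j'/2}\le Cn^{-j/2}$. This proves (8) for $D=0$.

Induction on $D$ using (S8) completes the proof, because
$$1-a-\frac{j+k-2a}2-\frac{(D-1)(k-2)}2=-\frac j2-\frac{D(k-2)}2.\qquad∎$$

**Proof of Theorem 3.** Here $\zeta=\xi$, $M=\langle r,y\rangle$ and $F^2m\asymp n^{k-1}$. Since $F\to0$, Lemma 2 supplies a Gaussian array $g\simeq\xi_{=k}$. Use its variables $G_A$ in (4). We apply (5) with $v=\xi_{<k}+\theta g$.

*A test distribution.* Fix $\beta>0$ and $t\in(0,1)$. With an independent copy $G'$, put
$$\mu=\mathbb E_{G'}\,\omega_{\sqrt t\,G+\sqrt{1-t}\,G'}.$$
The Hermite coefficients of $\widehat\mu(A)$ are those of $\omega(\chi_A)$ multiplied by $t^{|\mathbf a|/2}$. For nonempty $A$, sign symmetry excludes a constant term. It allows a linear term only when $|A|=k$, and that term is a multiple of $G_A$.

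Let $e_n=\mathbb E\,\omega(H)/n$. Permutation symmetry gives $\mathbb E[G_A\omega(\chi_A)]=e_n\sqrt{n/N}$. Therefore
$$\mu-u=e_n\sqrt{tmn/N}\;g+\varepsilon,\qquad \mathbb E\,\widehat\varepsilon(A)^2=V_2(\omega(\chi_A)). \tag{S9}$$
The entropy of $\omega$ is at most $n\log2$, so $\max H-n\log2/\beta\le\omega(H)\le\max H$. Thus $|e_n-\mathsf E_k|\le\log2/\beta+o(1)$.

We next show that
$$\mathbb E\langle r,\mathcal N\varepsilon\rangle=o(1/m). \tag{S10}$$

*Orders at least three.* Fix $J>2k/\vartheta$. For $3\le|A|\le J$, (8) bounds $\mathbb E\widehat\varepsilon(A)^2$ by $Cn^{1/2-k}$. For $J<|A|\le n/2$, (7) bounds it uniformly by $o(n^{1-k})$. Larger orders have superpolynomially small total weight. Hence
$$\mathbb E\|\mathcal N\varepsilon_{\ge3}\|^2=o(F^2n^{1-k})=o(1/m),$$
so their contribution to (S10) is negligible.

*Orders one and two.* Lemma 1 with $D=k$ gives $\mathbb E\|f_{\le2}\|_2^2=O(m^{-2})$. For a signed measure $\varepsilon'$ supported on these orders, (S3) gives
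$$|\langle r,\mathcal N\varepsilon'\rangle|\le\|f_{\le2}\|_2\Big(\sum_A\widehat{\varepsilon'}(A)^2\Big)^{1/2}.$$
Any part with $\mathbb E\sum_A\widehat{\varepsilon'}(A)^2\to0$ is therefore negligible. By (8), the order-$j$ part of $\varepsilon$ has expected sum $O(n^{2-k+j/2})$. This vanishes except when $k=3$ and $j=2$. In that case, the part of Hermite degree at least three has expected sum $O(n^{-1/2})$, so only Hermite degree two remains.

*The remaining term for $k=3$.* By sign and permutation symmetry, it has coefficients $a_nY_A$, where
$$Y_{\{i,j\}}=\tbinom{n-2}2^{-1/2}\sum_{|B|=2,\ B\cap\{i,j\}=\varnothing}G_{B\cup\{i\}}G_{B\cup\{j\}}.$$
The $Y_A$ are orthonormal, and (8) gives $a_n=O(1/n)$. Gaussian integration by parts shows that $Y$ has the Stein kernel
$$\mathsf T_{AA'}=\tfrac12\nabla Y_A\cdot\nabla Y_{A'}=\frac1{2\binom{n-2}2}\sum_{e:\ |e\cap A|=|e\cap A'|=1}G_{e\triangle A}G_{e\triangle A'},$$
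whose mean is $I$.

Each product occurs at most twice in this sum, and distinct products are uncorrelated. There are $O(n^2)$ terms if $A,A'$ intersect, and $O(n)$ otherwise. Hence
$$\mathbb E\|\mathsf T-I\|_{\mathrm{HS}}^2=O(n^3\cdot n^{-2}+n^4\cdot n^{-3})=o(n^2).$$
Since $\lambda_2a_n\sqrt m=O(1)$, tool (ii) shows that the image of this term under $\mathcal N$ is $\simeq$ a bounded multiple of a Gaussian array of order two. As $F^2m\gg n$, Lemma 3 shows that both this image and its negative are free. Equation (6) completes the proof of (S10).

*First term of (5).* We have $\langle r,\mathcal N\mu\rangle\le M$. Equations (S9) and (S10) give
$$e_n\sqrt{t\alpha}\;\mathbb E\langle r,g\rangle\le\mathbb EM+o(1/m).$$
Also $|m\,\mathbb E\langle r,g\rangle|\le1$. Letting $n\to\infty$, and then $t\to1$ and $\beta\to\infty$, gives
$$\mathsf E_k\sqrt\alpha\;\mathbb E\langle r,g\rangle\le\mathbb EM+o(1/m).$$
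Since $M\ge0$, we may replace $\mathsf E_k\sqrt\alpha$ by $\theta$. By Lemmas 2 and 3, $\xi_{<k}$ is free. Equation (6) therefore gives $\mathbb E\langle r,v-y\rangle\le o(1/m)$.

*Second term of (5).* We have $\zeta-v\simeq(1-\theta)g+\xi_{>k}$, and $v$ has no orders above $k$. Each fixed order $j>k$ contributes at most $o(1/m)$ by (S5), because $F\to0$ and $F^2m\ll n^{j-1}$. The tail is controlled by $C\sqrt{w_{>D}}/m$ as before.

If $\theta=1$, nothing else remains. Otherwise $\theta=\mathsf E_k\sqrt\alpha$, and
$$m\,\mathbb E\langle g,y\rangle\le m\lambda_k\,\mathbb E\max_x\langle g,\delta_x\rangle=w_k\lambda_k\sqrt{\frac{mn}N}\;\frac{\mathbb E\max H}n=\theta w_k+o(1).$$
Since $m\,\mathbb E\langle g,v\rangle=\theta w_k$, the second term of (5) also has expectation at most $o(1/m)$.

Thus $y\simeq v$. Substitution into (1) gives the stated gap and risk. ∎
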